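# On Earthmover Distance, Short Lists, and Prime Numbers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study METRIC LABELING over a finite label metric $d$ when every node has a list of at most $s$ admissible labels. Let $\lambda_s(d)$ be the integrality ratio of the earthmover relaxation on such instances. Lists of size two already attain the worst ratio possible for $k$ labels, $\Theta(\log k)$. We ask when longer lists make a *given* metric worse. The answer depends on the prime factorization of $s$. With constants depending only on $s\ge2$, we prove

1. that if $s$ is not a prime power, then $\lambda_s(d)=O(\lambda_{s-1}(d))$ for every $d$;

2. that if $s$ is a prime power but not a prime, then $\lambda_s(d)=O(\lambda_{s-1}(d)^2)$ for every $d$, and the exponent 2 is optimal;

3. that if $s$ is prime, then there is an infinite family of $k$-point metrics with $\lambda_{s-1}=O(1)$ and $\lambda_s=\Theta(\log k)$;

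4. that, assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, the first list size at which a class of metrics has no constant-factor approximation, if there is one, is a prime, and every prime occurs; and

5. that for 0-EXTENSION, bounded ratios for solutions of all denominators below $s$ force a bounded ratio for denominator $s$ if and only if $s=4$.

## 1. INTRODUCTION

In METRIC LABELING, due to Kleinberg and Tardos [16], we are given a graph with edge weights $w\ge0$, a metric $d$ on a set $T$ of $k$ labels, and assignment costs $c(v,t)\in[0,\infty]$. We seek a labeling $f$ of the nodes that minimizes $\sum_v c(v,f(v))+\sum_{uv}w(u,v)\,d(f(u),f(v))$. The *list* of a node consists of its labels of finite cost. Short lists arise when each object has only a few candidate labels; the fusion moves of computer vision [18] use lists of size two. In 0-EXTENSION, each label is preassigned to one node, its terminal, and the other nodes have no assignment costs.

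The earthmover relaxation of Chekuri et al. [5] has integrality ratio $O(\log k)$ [5, 9]. Karloff, Khot, Mehta, and Rabani [12] gave a matching lower bound. In their instance the labels are the vertices of an expander and the lists are pairs, so a labeling is a tournament. They also proved an $O(\sqrt{\operatorname{diam}(d)})$ upper bound for 0-EXTENSION, where $\operatorname{diam}(d)$ is the largest distance divided by the smallest positive one. Chen and Zhu [6] recently raised the lower bound for 0-EXTENSION to $\Omega(\log^{1-\epsilon}k)$. Manokaran et al. [20] showed that such ratios become hardness results under the Unique Games Conjecture.

These bounds concern the worst metric. Is the tournament the only obstruction for *each* metric? That is, if lists of size two can be rounded well over $d$, can lists of size three, or six?

Exact rounding gives reason to think so. Kolmogorov, Thapper, and Živný [17] proved that, for finite-valued constraint problems, lossless rounding of half-integral solutions implies lossless rounding of all solutions. For approximate rounding, Dalmau, Krokhin, and Manokaran [7] characterize bounded ratio using operations of all arities together. We know of no earlier comparison of the ratios for individual list sizes.

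In this paper we determine how much the ratio can grow at each list size. In Section 3 we show that $\lambda_s(d)$ equals, up to a factor depending only on $s$, the cost of choosing a point from a cyclically ordered tuple whose length is a prime power at most $s$. Length two is the tournament problem. In Section 4 we show that every prime power brings a new obstruction. Thus lists of size four can square the ratio for size three, but can do no more. Lists of size five can take the ratio from a constant to $\Theta(\log k)$. Lists of size six lose only a constant factor over size five. The logarithmic separation uses locally testable codes, and that part of the construction is in the Appendix.

(The role of the primes has a precedent in set theory. Tarski observed that choice from pairs implies choice from four-element sets, and Mostowski [21] showed that choice from sets of prime size does not follow from choice from smaller sets. Prime powers enter our problem because the points of a list can be separated at different scales.)

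In Section 5 we treat 0-EXTENSION. Here a node may receive a label outside the support of its fractional solution, and the pattern is different: every denominator except four can raise the ratio from a constant to $\Theta(\sqrt{\operatorname{diam}(d)})$. In Section 6 we show that, under the Unique Games Conjecture, the primes govern constant-factor approximability by any efficient algorithm.

## 2. PRELIMINARIES

All metric spaces of labels are finite and have at least two points. Hidden constants may depend on the list size or denominator, but never on the metric. We do not try to estimate them.

For distributions $\mu,\nu$ on a metric space, $\operatorname{emd}(\mu,\nu)$ is the least expected distance under a coupling of $\mu$ and $\nu$. The earthmover relaxation gives each node $v$ a distribution $\mu_v$ on its list, and minimizes
$$\sum_v\sum_t c(v,t)\mu_v(t)+\sum_{uv}w(u,v)\operatorname{emd}(\mu_u,\mu_v).$$
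Let $\lambda_s=\lambda_s(d)$ be the least $\lambda$ such that $\mathrm{OPT}\le\lambda\cdot\mathrm{LP}$ for all instances over $d$ with nonempty lists of size at most $s$. Clearly $1=\lambda_1\le\lambda_2\le\cdots$.

For $z,z'\in T^q$ put $\bar d(z,z')=\frac1q\sum_i d(z_i,z'_i)$. A random map $\varphi:T^q\to T$ has *stretch* $K$ if
$$\mathrm E\,d(\varphi(z),\varphi(z'))\le K\,\bar d(z,z')\quad\text{for all }z,z'.$$
A *$q$-selector* is a map $\varphi:T^q\to T$ that returns an entry of its argument and is invariant under cyclic rotation of the entries. Let $\kappa_q=\kappa_q(d)$ be the least stretch of a random $q$-selector. Let $Q_s$ consist of 1 and the prime powers at most $s$, and put $K_s=\max_{q\in Q_s}\kappa_q\ge1$.

**LEMMA 1.** *(a) There are weights $w(z,z')\ge0$ on $T^q\times T^q$ such that $\sum w(z,z')\bar d(z,z')=1$ and $\sum w(z,z')d(\varphi(z),\varphi(z'))\ge\kappa_q$ for every $q$-selector $\varphi$.*

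*(b) $\kappa_q\le\lambda_q$.*

*(c) $\kappa_{ab}\le\kappa_a\kappa_b$.*

PROOF. Part (a) is linear programming duality.

For (b), create a node for each rotation class in $T^q$. Its list consists of its entries, each at cost zero. Join the classes using the weights from (a). Labelings are exactly selectors, so they cost at least $\kappa_q$. Giving each node the empirical distribution of its entries costs at most 1.

For (c) we use the standard composition of cyclic operations [2]. Take independent optimal random selectors $\varphi_a,\varphi_b$, and index $z$ by $\mathbb Z_{ab}$. The point $y_i=\varphi_a(z_i,z_{i+b},\dots,z_{i+(a-1)b})$ depends only on $i \bmod b$. Hence $\varphi_b(y_0,\dots,y_{b-1})$ is a selector, and its stretch is at most $\kappa_a\kappa_b$. □

## 3. INTEGRALITY RATIO FOR SHORT LISTS

We will use selectors to map each list into $L_1$, and then round in $L_1$. The map will vary slowly with the fractional solution, and it will keep heavy labels apart. We begin with the rounding, which splits a distribution along random cuts, top down as in [16].

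**LEMMA 2.** *For every finite $Y\subset L_1$ there is a random map $\psi$ from distributions on $Y$ to $Y$ such that*

*(a) $\mu(\psi(\mu))\ge3^{-|\operatorname{supp}\mu|}$ almost surely; and*

*(b) $\mathrm E\|\psi(\mu)-\psi(\nu)\|\le7^n\operatorname{emd}(\mu,\nu)$, where $n=|\operatorname{supp}\mu\cup\operatorname{supp}\nu|$.*

PROOF. Write the metric as a sum of cuts, $\|y-y'\|=\sum_S m(S)|1_S(y)-1_S(y')|$ with $m\ge0$. Draw an infinite sequence of independent pairs $(S,U)$, where $S$ has probability proportional to $m(S)$ and $U$ is independently uniform in $[1/3,2/3]$. At each step, condition the current distribution on $S$ if it gives $S$ mass more than $U$, and on the complement otherwise. Almost surely we reach a point mass, and its location is $\psi(\mu)$.

The side we keep has mass at least $1/3$, and a step that changes the distribution shrinks its support. This proves (a).

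We prove (b) by induction on $n$, the case $n=1$ being trivial. Let $A$ be the union of the supports, let $\Delta$ be the largest distance in $A$, and let $\pi$ be an optimal coupling, of cost $e$. Cuts that do not split $A$ have no effect. Those that split $A$ have total weight $M\ge\Delta$. Let $S$ be the first of them to be drawn, and let $\xi$ be the $\pi$-mass of the pairs it separates. Then $\mathrm E\,\xi=e/M\le e/\Delta$.

Given $S$, the two distributions keep different sides with probability at most $3|\mu(S)-\nu(S)|\le3\xi$. In that case the outputs are within distance $\Delta$.

Suppose instead that both keep the side $S'$, and put $a=\max\{\mu(S'),\nu(S')\}\ge1/3$. Restrict $\pi$ to $S'\times S'$ and divide by $a$. The result has mass at least $1-3\xi$, and its marginals are dominated by the two conditioned distributions. Completing it to a coupling shows that their earthmover distance is at most $3(e+\xi\Delta)$. The union of their supports has fewer than $n$ points.

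Altogether the expected distance is at most $3e+7^{n-1}\cdot6e\le7^ne$. □

Fix a $q$-selector $\varphi_q$ for each $q\in Q_s$. The *signature* $\operatorname{sig}(z)$ of $z\in T^s$ is the vector of all the numbers
$$d\big(z_i,\varphi_q(z_{j_1},\dots,z_{j_q})\big),\qquad q\in Q_s,\quad i,j_1,\dots,j_q\in\{1,\dots,s\}.$$
It lies in a Euclidean space $\mathbb R^\ell$ whose dimension depends only on $s$. For a distribution $\mu$ and a label $t$, let $P(\mu,t)$ be the law of $\operatorname{sig}(t,Z_2,\dots,Z_s)$, where the $Z_i$ are independent samples from $\mu$.

The next lemma says that these laws distinguish heavy labels. It is a metric relative of Lovász's theorem that rooted homomorphism counts determine the orbits of a twin-free graph [19].

**LEMMA 3.** *For every $s$ and $\eta>0$ there is a constant $C$ with the following property. For every metric, every choice of selectors, every $\mu$ with at most $s$ atoms, and all $t,t'$ with $\mu(t),\mu(t')\ge\eta$,*
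$$d(t,t')\le C\operatorname{emd}\big(P(\mu,t),P(\mu,t')\big).$$

PROOF. Otherwise, after scaling, there is a sequence of examples in which $d(t,t')=1$ and the earthmover distance tends to zero. Replace $d$ by $\min\{d,1\}$. This applies a 1-Lipschitz map to the signatures, so the earthmover distance still tends to zero.

A selector maps tuples from the support back into the support. We may therefore pass to a subsequence in which the support is one fixed set, and $t$, $t'$ and the selectors on this set are fixed. We may also assume that the masses converge and that the distances converge to a pseudometric, again called $d$. Let $A$ be the set of points of positive limiting mass. Then $t,t'\in A$, and their limiting laws are equal.

List $A$ as $z_1=t,z_2,\dots,z_n$, and pad this list with copies of $t$ to obtain $z\in A^s$. The vector $\operatorname{sig}(z)$ is an atom of the first law. Hence it equals $\operatorname{sig}(z')$ for some $z'\in A^s$ with $z'_1=t'$. Define $g:A\to A$ by $g(z_i)=z'_i$ for $i\le n$. Then $g(t)=t'$, and
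$$d\big(ga,\varphi_q(ga_1,\dots,ga_q)\big)=d\big(a,\varphi_q(a_1,\dots,a_q)\big)\tag{1}$$
for all $q\in Q_s$ and $a,a_1,\dots,a_q\in A$. The same identity holds for all powers of $g$. The case $q=1$ says that $g$ preserves $d$.

The map $g$ permutes the set $A^\circ$ of its periodic points. Let $h$ be a power of $g$ whose restriction to $A^\circ$ has prime-power order, and let $a\in A^\circ$. The orbit $y=(a,ha,\dots,h^{q-1}a)$ has length $q\in Q_s$. Put $b=\varphi_q(y)$. Applying $h$ rotates $y$, so $\varphi_q(hy)=b$. Now (1) gives $d(hb,b)=d(b,b)=0$. Since $b=h^ia$ for some $i$, it follows that $d(ha,a)=0$.

By the Chinese remainder theorem, the restriction of $g$ to $A^\circ$ is a product of such powers $h$. Thus $d(a,ga)=0$ for all $a\in A^\circ$. But $a=g^s(t)$ lies in $A^\circ$, and $d(a,ga)=d(t,t')=1$. This is a contradiction. □

We move the laws into $L_1$ by projecting onto lines, a device familiar from the sliced Wasserstein distance (see [3]).

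**LEMMA 4.** *For all $\ell$ and $N$, the distributions on $\mathbb R^\ell$ with at most $N$ atoms admit a map $\Lambda$ into $L_1$ such that $\|\Lambda P-\Lambda P'\|=\Theta(\operatorname{emd}(P,P'))$. The constants depend only on $\ell$ and $N$.*

PROOF. Given any $4N^2$ unit vectors, some direction is orthogonal to none of them. By compactness, there are a finite set $\mathcal U$ of unit vectors and $c>0$ such that some $u\in\mathcal U$ always has inner product at least $c$ in absolute value with all of them. For $u\in\mathcal U$ and $\tau\in\mathbb R$, put
$$\Lambda P(u,\tau)=P\{x:\langle u,x\rangle\le\tau\}-1_{\tau\ge0}.$$
Then $\|\Lambda P-\Lambda P'\|$ is the sum over $u$ of the earthmover distances between the projections of $P$ and $P'$ onto $u$. Each term is at most $\operatorname{emd}(P,P')$. Some projection keeps at least a $c$ fraction of every distance between the atoms of $P$ and $P'$, and its term is at least $c\operatorname{emd}(P,P')$. □

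**THEOREM 5.** *For every $s$ there is a constant $C_s$ such that $K_s(d)\le\lambda_s(d)\le C_sK_s(d)$ for every $d$. For fixed $d$ and $s$, a randomized polynomial-time algorithm attains the upper bound.*

PROOF. The lower bound follows from Lemma 1(b).

For the upper bound, let $(\mu_v)$ be a fractional solution. Sample optimal random selectors $\varphi_q$ for $q\in Q_s$, and use them at all nodes. For $t\in\operatorname{supp}\mu_v$ put $\Phi_v(t)=\Lambda P(\mu_v,t)$, using Lemma 4 with $N=s^s$. Let $\nu_v$ be the image of $\mu_v$ under $\Phi_v$. Sample $\psi$ from Lemma 2 for the set of all points $\Phi_v(t)$. Assign to $v$ a heaviest label $t_v$ with $\Phi_v(t_v)=\psi(\nu_v)$.

By Lemma 2(a), $\mu_v(t_v)\ge3^{-s}/s$. So the assignment cost grows by a factor of at most $s3^s$.

Consider an edge $uv$. Let $\pi$ be an optimal coupling of $\mu_u$ and $\mu_v$, of cost $e$, and put
$$X=\sum_{t,t'}\pi(t,t')\,\|\Phi_u(t)-\Phi_v(t')\|.$$
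Draw pairs $(z_1,z'_1),\dots,(z_s,z'_s)$ independently from $\pi$. In expectation over the pairs and the selectors, each coordinate of $\operatorname{sig}(z)-\operatorname{sig}(z')$ has absolute value at most $(1+K_s)e$. Conditioned on the selectors and on $(z_1,z'_1)=(t,t')$, the two signatures form a coupling of $P(\mu_u,t)$ and $P(\mu_v,t')$. Lemma 4 therefore gives $\mathrm E X=O(K_se)$. Since $\operatorname{emd}(\nu_u,\nu_v)\le X$, Lemma 2(b) gives
$$\mathrm E\|\Phi_u(t_u)-\Phi_v(t_v)\|=O(K_se).$$

It remains to return from $L_1$ to $T$. Put $\eta=3^{-s}/s^2$. Some label $t'$ has $\pi(t_u,t')\ge\eta$. Consequently
$$\mu_v(t')\ge\eta,\qquad d(t_u,t')\le e/\eta,\qquad\|\Phi_u(t_u)-\Phi_v(t')\|\le X/\eta.$$
Both $t'$ and $t_v$ have $\mu_v$-mass at least $\eta$, so Lemmas 3 and 4 give $d(t',t_v)=O(\|\Phi_v(t')-\Phi_v(t_v)\|)$. Hence
$$d(t_u,t_v)=O\big(e+X+\|\Phi_u(t_u)-\Phi_v(t_v)\|\big),$$
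and the expectation of the right side is $O(K_se)$.

For fixed $d$ and $s$, the selectors are tables of constant size and the $\Phi_v(t)$ are step functions on a common finite partition. Their metric is thus a sum of polynomially many threshold cuts. Only the first occurrence of each cut affects $\psi$, so we may sample the cuts without replacement. □

**COROLLARY 6.** *Let $s\ge2$. If $s$ is not a prime power, then $\lambda_s\le C_s\lambda_{s-1}$. If $s=p^j$ with $p$ prime and $j\ge2$, then $\lambda_s\le C_s\lambda_{s-1}^2$.*

PROOF. In the first case $K_s=K_{s-1}\le\lambda_{s-1}$. In the second, the only new term is $\kappa_s\le\kappa_p\kappa_{s/p}\le\lambda_{s-1}^2$. □

## 4. INTEGRALITY RATIO AT PRIMES AND PRIME POWERS

An expander cannot separate list sizes, because it is already bad for pairs. We instead place a small fiber over each point of a subset of $L_1$. Nearby fibers will be identified consistently, but no global choice of one point per fiber will respect most of these identifications. Graph lifts were used for other 0-EXTENSION lower bounds in [25, 6].

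Let $\Gamma$ be a finite group and let $R\ge64$. A *base of radius $R$* is a finite subset $B$ of $L_1$, whose metric $\delta$ has positive distances at least 1, together with elements $g_{b'b}\in\Gamma$ for the pairs with $\delta(b,b')<R$. We require
$$g_{b''b'}\,g_{b'b}=g_{b''b}\tag{2}$$
whenever all three distances are below $R$.

Let $\Gamma$ act on a finite set $F$. A map $f:B\to F$ *satisfies* a pair $(b,b')$ if $\delta(b,b')<R$ and $f(b')=g_{b'b}f(b)$. Otherwise it *violates* the pair. A family of bases is *frustrated on $F$* if each base has a distribution on pairs with $\mathrm E\,\delta(b,b')=O(1)$, under which every $f$ violates a pair with probability $\Omega(1)$.

The next construction uses the graphs of large girth in $L_1$ from [1, 23].

**LEMMA 7.** *If no point of $F$ is fixed by all of $\Gamma$, then there is a family of bases, one of every radius, frustrated on $F$. The distribution is uniform on the edges of a regular graph on $B$, these edges have length 1, and every map violates at least a quarter of them.*

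PROOF. Fix an integer $h>16\ln|F|$, an $h$-regular graph $H$ of girth more than $3R$ [8], and a vertex $o$. Let $B$ consist of the edge sets $b\subseteq E(H)$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v=v(b)$. Put $\delta(b,b')=|b\triangle b'|$, and join the pairs at distance 1.

The neighbors of $b$ arise by flipping an edge at $v(b)$. So the graph on $B$ covers $H$. In particular, it is $h$-regular and has girth more than $3R$. If $0<\delta(b,b')<R$, then $b\triangle b'$ is a forest with exactly two odd-degree vertices, and hence is a path. Flipping its edges in order gives a path of length $\delta(b,b')$ from $b$ to $b'$.

Orient each edge of the graph on $B$ and give it an independent uniform element of $\Gamma$. Give the reverse edge the inverse element. Let $g_{b'b}$ be the product along the path just described. A closed walk of length less than $3R$ lies in a tree, so (2) holds.

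A fixed $f$ satisfies the edges independently, each with probability at most $1/2$. By Hoeffding's inequality, it violates fewer than a quarter of them with probability at most $e^{-h|B|/16}<|F|^{-|B|}$. A union bound finishes the proof. □

Let $d_F$ be a $\Gamma$-invariant metric on $F$ with smallest positive distance $r\in[1,R]$. On $T=B\times F$ define
$$d\big((b,a),(b',a')\big)=\min\{R,\ \delta(b,b')+d_F(g_{b'b}a,a')\},\tag{3}$$
and let the distance be $R$ when $\delta(b,b')\ge R$. This is a metric. Indeed, if two sides of a triangle sum to less than $R$, then (2) applies to its base points, and the triangle inequality follows from those for $\delta$ and $d_F$.

We next move part of a tuple into a single fiber. Sample $\psi$ from Lemma 2 for $B$, and independently sample $\theta$ uniformly from $[R/8,R/4]$. For $z=((b_i,a_i))_{i\le m}$, let $c$ be the value of $\psi$ on the empirical distribution of the $b_i$. Put
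$$I=\{i:\delta(b_i,c)<\theta\},\qquad\tilde a_i=g_{cb_i}a_i\quad(i\in I).$$
The set $I$ is nonempty, since $c$ is one of the $b_i$. For a second tuple $z'$, write $c',I',\tilde a'_i$ for the corresponding objects, and put $D=\sum_id(z_i,z'_i)$.

**LEMMA 8.** *Fix $m$. If $D<R$, then $\mathrm E\,\delta(c,c')=O(D)$. If $D<\min\{r,R/8\}$, then with probability $1-O(D/R)$ the following all hold:*

- *$I=I'$;*
- *the points $c,c'$ and $b_i,b'_i$ for $i\in I$ are pairwise at distance less than $R$;*
- *$\tilde a'_i=g_{c'c}\tilde a_i$ for every $i\in I$.*

PROOF. If $D<R$, then $\sum_i\delta(b_i,b'_i)\le D$, and Lemma 2 gives the first claim.

For each $i$, the numbers $\delta(b_i,c)$ and $\delta(b'_i,c')$ differ by at most $D+\delta(c,c')$. Thus $I\ne I'$ with probability $O(D/R)$. By Markov's inequality, $\delta(c,c')\ge R/8$ with probability $O(D/R)$. Outside these events, all the listed points lie within $3R/8$ of $c$. Finally, $D<r$ forces $a'_i=g_{b'_ib_i}a_i$, and (2) gives the last assertion. □

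**THEOREM 9.** *Let $q=p^j$, where $p$ is prime.*

*(a) If $j=1$, then for infinitely many $k$ there is a $k$-point metric with $\lambda_{q-1}=O(1)$ and $\lambda_q=\Theta(\log k)$.*

*(b) If $j\ge2$, then for every $R\ge64$ there is a metric with $\lambda_{q-1}=\Theta(\sqrt R)$ and $\lambda_q=\Theta(R)$.*

PROOF. Let $\Gamma=\mathbb Z_q$ act by translation on $\mathbb Z_q$ and on its quotient $\mathbb Z_p$. Take any family of bases frustrated on $\mathbb Z_p$. Use the metric (3) with $F=\mathbb Z_q$, where distinct elements are at distance $\sqrt R$ if they agree modulo $p$, and at distance $R$ otherwise. Thus $R/r=1$ if $j=1$, and $R/r=\sqrt R$ if $j\ge2$.

*Tuples of length $q$.* Put $z^b=((b,0),\dots,(b,q-1))$. For any $b,b'$, some rotation of $z^{b'}$ is within $\bar d$-distance $\delta(b,b')$ of $z^b$. A selector chooses a point $(b,f(b))$ from each $z^b$. Whenever $f \bmod p$ violates $(b,b')$, the two chosen points are at distance $R$. Averaging over pairs gives $\kappa_q=\Omega(R)$.

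*Tuples of length $m<q$.* Let $A$ be a nonempty proper subset of $\mathbb Z_q$. Its stabilizer under translation is a proper subgroup, so it is contained in $p\mathbb Z_q$. We can therefore choose a residue $\chi(A)\in\mathbb Z_p$, attained by some element of $A$, so that
$$\chi(A+x)\equiv\chi(A)+x\pmod p.$$
To do so, choose the residue for one set in each translation class and extend by this rule.

Given $z\in T^m$, put $A=\{\tilde a_i:i\in I\}$ and $J=\{i\in I:\tilde a_i\equiv\chi(A) \pmod p\}$. Apply an independent copy of $\psi$ to the empirical distribution of $(b_i)_{i\in J}$, obtaining $b^\circ$. Among the entries $z_i$ with $i\in J$ and $b_i=b^\circ$, return the one with least $a_i$. This rule ignores the order of the entries, so it is a selector.

Consider $z\ne z'$, so that $D\ge1$. If $D\ge\min\{r,R/8\}$, the outputs are within distance $R\le8(R/r)D$. Otherwise, failure of the event in Lemma 8 contributes $O(D)$ to the expected distance.

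On that event, $A'=A+g_{c'c}$, and hence $J'=J$. Let the outputs be $z_i$ and $z'_{i'}$. By (2), their distance is at most
$$\delta(b_i,b'_{i'})+d_F(\tilde a_i,\tilde a_{i'}).$$
By Lemma 2, the first term has expectation $O(D)$ over the second copy of $\psi$. Since $\tilde a_i\equiv\tilde a_{i'}\pmod p$, the second term is zero if $j=1$, and at most $\sqrt R\le\sqrt R\,D$ if $j\ge2$. We conclude that $\kappa_m=O(R/r)$.

Theorem 5 now gives $\lambda_{q-1}=O(R/r)$ and $\lambda_q=\Omega(R)$. For (b), use the bases of Lemma 7; Corollary 6 supplies the two matching bounds. For (a), use the bases of Lemma 15 in the Appendix, which have $R=\Omega(\log|B|)$. The general bound $\lambda_q=O(\log k)$ completes the proof. □

## 5. INTEGRALITY RATIO FOR 0-EXTENSION

Nonterminals have no short lists, so we restrict the fractional solution instead. Let $\rho_s(d)$ be the least $\rho$ such that, in every 0-EXTENSION instance over $d$, OPT is at most $\rho$ times the cost of every solution whose masses are multiples of $1/s$.

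An *$s$-mean* is a map $\varphi:T^s\to T$ that is invariant under all permutations and satisfies $\varphi(t,\dots,t)=t$. The number $\rho_s$ is the least stretch of a random $s$-mean. In one direction, optimal couplings of empirical distributions of $s$-tuples can be taken to be matchings, so a mean gives a rounding. The other direction is the duality argument of Lemma 1, with multisets as nodes and constant multisets as terminals.

**THEOREM 10.** *Every metric satisfies $\rho_4\le\rho_2^2\rho_3$. For each $s\ge2$ other than 4, there are metrics with $\operatorname{diam}(d)$ arbitrarily large such that $\rho_m=O(1)$ for all $m<s$, while $\rho_s=\Theta(\sqrt{\operatorname{diam}(d)})$.*

PROOF. The first claim uses a composition from Carvalho and Krokhin [4]. Take independent optimal random means $\varphi_2,\varphi'_2,\varphi_3$. For each of the three pairings $\{x,y\},\{x',y'\}$ of four arguments, compute $\varphi'_2(\varphi_2(x,y),\varphi_2(x',y'))$. Apply $\varphi_3$ to the three results. This is a 4-mean of stretch at most $\rho_2^2\rho_3$.

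The second claim uses a group action without a common fixed point, as does the example in [4] with no symmetric operation of arity five. Let $\Gamma=\mathbb Z_2$ if $s=2$, and let $\Gamma$ be the alternating group $A_s$ otherwise. As $s\ne4$, this group is simple and has order greater than $(s-1)!$. Hence every proper subgroup has index at least $s$.

Let $F$ be the disjoint union of the coset spaces $\Gamma/\Gamma'$ over all proper subgroups $\Gamma'$. Every orbit has at least $s$ points, and some orbit $O$ has exactly $s$. Take a base from Lemma 7, let distinct points of $F$ be at distance $r=\sqrt R$, and use the metric (3). Then $\operatorname{diam}(d)\le R$.

*Denominators $m<s$.* A nonempty multiset in $F$ of size less than $s$ has a proper stabilizer, and this stabilizer fixes a point of $F$. Choosing values on orbit representatives gives a $\Gamma$-equivariant map $M$ from these multisets to $F$. If a multiset has just one distinct element, let $M$ return that element. In the notation of Lemma 8,
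$$\varphi(z)=\big(c,\ M((\tilde a_i)_{i\in I})\big)$$
is an $m$-mean.

If $D\ge R$, the two outputs are within distance $D$. If $r\le D<R$, their expected distance is at most $\mathrm E\,\delta(c,c')+r=O(D)$. If $D<r$, then also $D<R/8$, and on the event of Lemma 8 equivariance makes their distance equal to $\delta(c,c')$. The complementary event contributes $O(D)$. Thus $\rho_m=O(1)$.

*Denominator $s$.* Create a nonterminal $v_b$ for each $b\in B$. Join these nodes as in the regular graph on $B$, using equal weights of total $\sqrt R$. Fix $o\in O$, and join $v_b$ to the terminal $(b,o)$ with weight $1/|B|$. Giving $v_b$ the uniform distribution on $\{b\}\times O$ costs at most $2\sqrt R$.

Suppose an integral solution assigns $(\beta(b),a(b))$ to $v_b$. Call $b$ *displaced* if $\delta(b,\beta(b))\ge R/4$. If at least $1/16$ of the points are displaced, the terminal edges cost at least $R/64$.

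Otherwise put $f(b)=g_{b\beta(b)}a(b)$ at the undisplaced points, and extend $f$ arbitrarily. At least $1/4-1/8$ of the edges are violated and have no displaced endpoint. For such an edge $bb'$, equation (2) gives $g_{\beta(b')\beta(b)}a(b)\ne a(b')$. The assigned terminals are therefore at distance at least $\sqrt R$, and these edges cost at least $R/8$ in total.

Thus $\rho_s\ge\sqrt R/128$. The matching bound $\rho_s=O(\sqrt{\operatorname{diam}(d)})$ is Theorem 9 of [12]. □

## 6. HARDNESS OF METRIC LABELING WITH SHORT LISTS

We follow the strategy of Manokaran et al. [20], composing a gap instance with a unique game. Cyclic symmetry allows a short reduction that preserves the list size.

Consider systems of equations $y_u-y_v=c_e$ over $\mathbb Z_p$, with weights $\omega_e\ge0$ summing to 1. We use the following form of the hardness of $\Gamma$-MAX-2LIN$(p)$.

**THEOREM 11.** *(Khot, Kindler, Mossel, and O'Donnell [14], with [22].) Assume the Unique Games Conjecture [13]. For every prime $p$ there is $\gamma>0$ such that, for all sufficiently small $\epsilon>0$, it is NP-hard to distinguish systems in which some assignment violates weight at most $\epsilon$ from systems in which every assignment violates weight at least $\gamma\sqrt\epsilon$.*

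**THEOREM 12.** *Assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. Fix a metric $d$ and a prime $p$. No randomized polynomial-time algorithm for METRIC LABELING over $d$ with lists of size at most $p$ has expected ratio at most $\kappa_p(d)/5$.*

PROOF. Suppose there is one. By Markov's inequality and repetition, we obtain ratio $\kappa_p/4$ with high probability. Take a system in which some assignment violates weight at most $\epsilon$. We will find an assignment that violates weight $O(\epsilon\log(1/\epsilon))$, where now the constant may depend on $d$. For small $\epsilon$ this contradicts Theorem 11.

Let $\pi(u)$ be half the weighted degree of the variable $u$. Index $z\in T^p$ by $\mathbb Z_p$, and let $S$ be the rotation $(Sz)_i=z_{i+1}$. Take $w$ from Lemma 1(a), and put $W=1/(\epsilon k^p\max d)$.

For a set $U$ of variables with $\pi(U)>0$, create nodes $(u,z)\in U\times T^p$. The list of $(u,z)$ consists of the entries of $z$, at cost zero. There are two kinds of edges.

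- Join $(u,z)$ to $(u,z')$ with weight $w(z,z')\pi(u)/\pi(U)$.
- For each equation $y_u-y_v=c_e$ within $U$ and each $z$, join $(u,z)$ to $(v,S^{c_e}z)$ with weight $W\omega_e$.

Take the good assignment $y$, add one uniformly random constant to all its values, and label $(u,z)$ by $z_{y_u}$. The first kind of edge costs 1 in expectation, and the second kind costs at most 1. So the algorithm finds a labeling of cost at most $\kappa_p/2$. Write it as a family of maps $f_u:T^p\to T$.

If $f_u$ is rotation-invariant, then it is a selector, and its edges of the first kind cost at least $\kappa_p\pi(u)/\pi(U)$. Hence the noninvariant maps account for at least half of $\pi(U)$. Call an equation within $U$ *broken* if $f_u\ne f_v\circ S^{c_e}$. A broken equation costs at least $W\omega_e$ times the smallest positive distance. So the broken equations have total weight $O(\epsilon)$.

Since $p$ is prime, a noninvariant map has $p$ distinct rotations. Fix a representative $f^\circ$ of each rotation class. If $f_u$ is noninvariant, assign to $u$ the unique value $x_u$ with $f_u=f^\circ\circ S^{x_u}$. If an unbroken equation within $U$ has one assigned variable, then both its variables are assigned and it is satisfied.

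Start with all the variables, and repeat this procedure on those still unassigned. After $\lceil\log_2(1/\epsilon)\rceil$ rounds, the remaining variables touch equations of weight at most $2\epsilon$. Assign them arbitrarily. Any other violated equation was broken in the first round that assigned one of its variables. The total violated weight is $O(\epsilon\log(1/\epsilon))$. □

Call $s$ *easy* for a class $\mathcal D$ of metrics if there is a constant $\alpha$ such that each fixed $d\in\mathcal D$ has a randomized polynomial-time $\alpha$-approximation for lists of size at most $s$.

**COROLLARY 13.** *Under the assumptions of Theorem 12, $s$ is easy for $\mathcal D$ if and only if $\kappa_p$ is bounded on $\mathcal D$ for every prime $p\le s$. The least $s$ that is not easy, if one exists, is therefore prime. Every prime occurs in this way.*

PROOF. Necessity is Theorem 12. Sufficiency follows from Theorem 5 and the bound $\kappa_{p^j}\le\kappa_p^j$. The metrics in Theorem 9(a) have $\kappa_m$ bounded for $m<p$ and $\kappa_p$ unbounded. □

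## 7. REFERENCES

[1] G. Arzhantseva, E. Guentner, and J. Špakula, Coarse non-amenability and coarse embeddings, *Geom. Funct. Anal.*, 22, 2012.

[2] L. Barto, M. Kozik, M. Maróti, and T. Niven, Congruence modularity implies cyclic terms for finite algebras, *Algebra Universalis*, 61, 2009.

[3] M. Carrière, M. Cuturi, and S. Oudot, Sliced Wasserstein kernel for persistence diagrams, in *Proc. ICML '17*.

[4] C. Carvalho and A. Krokhin, On algebras with many symmetric operations, arXiv:1406.5061.

[5] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, A linear programming formulation and approximation algorithms for the metric labeling problem, *SIAM J. Discrete Math.*, 18, 2004.

[6] Q. Chen and W. Zhu, Almost tight hardness of approximation for 0-extension, arXiv:2611.33928.

[7] V. Dalmau, A. Krokhin, and R. Manokaran, Towards a characterization of constant-factor approximable finite-valued CSPs, *J. Comput. Syst. Sci.*, 97, 2018.

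[8] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Univ. Halle*, 12, 1963.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, in *Proc. STOC '03*.

[10] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, Locally testable codes with constant rate, distance, and locality, arXiv:2111.04808.

[11] P. Gopalan, S. Vadhan, and Y. Zhou, Locally testable codes and Cayley graphs, arXiv:1308.5158.

[12] H. Karloff, S. Khot, A. Mehta, and Y. Rabani, On earthmover distance, metric labeling, and 0-extension, in *Proc. STOC '06*.

[13] S. Khot, On the power of unique 2-prover 1-round games, in *Proc. STOC '02*.

[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM J. Comput.*, 37, 2007.

[15] S. Khot and A. Naor, Nonembeddability theorems via Fourier analysis, in *Proc. FOCS '05*.

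[16] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *J. ACM*, 49, 2002.

[17] V. Kolmogorov, J. Thapper, and S. Živný, The power of linear programming for general-valued CSPs, *SIAM J. Comput.*, 44, 2015.

[18] V. Lempitsky, C. Rother, S. Roth, and A. Blake, Fusion moves for Markov random field optimization, *IEEE Trans. PAMI*, 32, 2010.

[19] L. Lovász, The rank of connection matrices and the dimension of graph algebras, *Europ. J. Combinat.*, 27, 2006.

[20] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz, SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling, in *Proc. STOC '08*.

[21] A. Mostowski, Axiom of choice for finite sets, *Fund. Math.*, 33, 1945.

[22] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Ann. of Math.*, 171, 2010.

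[23] M. Ostrovskii, Low-distortion embeddings of graphs with large girth, *J. Funct. Anal.*, 262, 2012.

[24] P. Panteleev and G. Kalachev, Asymptotically good quantum and locally testable classical LDPC codes, in *Proc. STOC '22*; arXiv:2111.03654.

[25] R. Schwartz and N. Tur, The metric relaxation for 0-extension admits an $\Omega(\log^{2/3}k)$ gap, in *Proc. STOC '21*.

## APPENDIX

## A. BASES OF LOGARITHMIC RADIUS

The bases of Lemma 7 already give an unbounded jump at every prime, but they have too many points to give a logarithmic one. We obtain smaller bases from good locally testable codes, which were constructed in [10, 24]. The connection between local testability and $L_1$ embeddings is due to Gopalan, Vadhan, and Zhou [11]. The Fourier estimate adapts that of Khot and Naor [15], also used in [12]. We write $|x|$ for Hamming weight.

**THEOREM 14.** *(Panteleev and Kalachev [24], Theorem 1.) For every prime $p$ there are constants $\gamma,\sigma,\omega>0$ and, for infinitely many $N$, a matrix $H\in\mathbb F_p^{M\times N}$ with the following properties. Its rows have weight at most $\omega$. The code $C=\ker H$ has dimension at least $N/4$ and minimum distance at least $\gamma N$. For every $x\in\mathbb F_p^N$,*
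$$|Hx|/M\ \ge\ \sigma\operatorname{dist}(x,C)/N.$$

**LEMMA 15.** *Let $p$ be prime and $\Gamma=\mathbb Z_p$. There is a family of bases, frustrated on $\mathbb Z_p$, with $R\to\infty$ and $R=\Omega(\log|B|)$.*

PROOF. Take $N$ large, and put
$$B=\{Hx:x\in\mathbb F_p^N\},\qquad\delta(b,b')=\frac{N}{\sigma M}|b-b'|,\qquad R=\gamma N/3.$$
A multiple of a Hamming metric embeds isometrically in $L_1$. We have $|B|\le p^N$. Also $\delta(Hx,Hx')\ge\operatorname{dist}(x-x',C)$, so positive distances are at least 1.

The dual code has at most $p^{3N/4}$ words. For a small constant $\eta>0$, a Hamming ball of radius $\eta N$ has fewer than $p^{N/4}$ points. Hence some $\chi\in\mathbb F_p^N$ is at distance at least $\eta N$ from $C^\perp$.

If $\delta(b,b')<R$, there is a vector $e$ with $He=b'-b$ and $|e|<R$. It is unique, because $C$ has minimum distance at least $3R$. Put $g_{b'b}=\langle\chi,e\rangle$. Around a triangle with all sides below $R$, the three vectors sum to a codeword of weight less than $3R$, which must be zero. This proves (2).

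For the distribution on pairs, choose $x\in\mathbb F_p^N$, $a\in\mathbb F_p$, and a coordinate $i$ independently and uniformly. Take the pair $(Hx,H(x+a\mathbf e_i))$, where $\mathbf e_i$ is the $i$th unit vector. The average column of $H$ has weight at most $\omega M/N$, so the expected length of the pair is at most $\omega/\sigma$.

Given $f:B\to\mathbb Z_p$, put
$$u(x)=\zeta^{f(Hx)-\langle\chi,x\rangle},$$
where $\zeta$ is a primitive $p$th root of unity. If $f$ satisfies the pair, then $u(x+a\mathbf e_i)=u(x)$.

The function $\zeta^{f(Hx)}$ is invariant under translation by $C$. Thus the Fourier transform of $u$ is supported on $C^\perp-\chi$, and every vector in this set has weight at least $\eta N$. By Parseval's identity,
$$\mathrm E\,|u(x+a\mathbf e_i)-u(x)|^2=\sum_y\frac{2|y|}{N}|\hat u(y)|^2\ge2\eta.$$
The squared difference is at most 4, so $f$ violates the pair with probability at least $\eta/2$. □
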